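\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\halo}{halo}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\val}{val}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}{Conjecture}
\numberwithin{equation}{section}

\title{Basic LP gaps survive $\Theta(n/\log k)$ rounds\\ of the $k$-halfspace closure, for $k$ up to almost linear}
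\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-halfspace closure of Basu and Jiang intersects the integer hulls of all relaxations given by $k$ halfspaces. We determine how many rounds of it are needed, in the worst case, to improve on the basic linear programming relaxation of a constraint satisfaction problem over a finite domain. Every integrality gap of this relaxation recurs, up to any fixed $\epsilon>0$, on instances with $n$ variables and $O(n)$ constraints, where it survives $\delta n/\log k$ rounds for every $k\ge2$ with $k\log k\le\delta n$. Here $\delta>0$ is independent of $n$ and $k$. In the same range, the edge formulation of vertex cover keeps a gap of $2-\epsilon$. The number of rounds is optimal up to a constant factor: on these instances $O(n/\log k)$ rounds give the integer hull, as does a single round with some $k=O(n)$. If branching on single coordinates is also allowed, with at most $\delta n/\log k$ rounds on each path, then $2^{\delta n}$ leaves are needed.
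\end{abstract}

\section{Halfspace closures and integrality gaps}

How much of the gap between an integer program and its linear relaxation can general-purpose cutting planes remove? Since the work of Chv\'atal~\cite{Chv}, the usual way to ask this without reference to a selection rule is to add all cuts of a given type at once, and to count the rounds. A Chv\'atal--Gomory (CG) cut comes from the integer hull of one valid halfspace. Basu and Jiang~\cite{BJ} proposed to use $k$ halfspaces.

\begin{definition}
For $K\subseteq\R^N$, the {\it $k$-halfspace closure} is
$$\cH_k(K)=\bigcap_{\substack{H_1,\dots,H_k\supseteq K\\ \text{rational halfspaces}}}\conv(H_1\cap\dots\cap H_k\cap\Z^N).$$
Its {\it Boolean version} $\cB_k(K)$ is obtained by writing $\{0,1\}^N$ for $\Z^N$ and allowing all real halfspaces. We count $\R^N$ as a halfspace. The $r$-fold iterates are denoted by $\cH_k^r$ and $\cB_k^r$.
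\end{definition}

Both operators are monotone, and $\cB_k^r(K)\subseteq\cH_k^r(K)$. Our lower bounds hold for the stronger operator $\cB_k$, which corresponds to aggregation cuts with variable bounds~\cite{BDDMP} and to semantic cutting planes~\cite{FHL}.

Basu and Jiang showed that $\cH_2$ lies between one and two rounds of the split closure of~\cite{CKS}. They suggested studying $\cH_k$ in growing dimension, and comparing it with the closure $\cP_k$ that intersects the preimages of the lattice hulls of all $k$-dimensional rational projections. For polytopes in the unit cube, disjunctive programming gives the following benchmark, proved in Section~\ref{sec:upper}. Throughout, $\log$ has base 2.

\begin{prop}\label{prop:upper}
Let $P\subseteq[0,1]^N$ be a rational polytope and $2\le k\le N$. Its integer hull is reached after $\lceil N/\lfloor\log k\rfloor\rceil$ rounds of $\cH_k$, and after $\lceil N/(k-1)\rceil$ rounds of $\cP_k$.
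\end{prop}

For a sparse formulation, the first bound looks very wasteful. One round of $\cH_k$ already convexifies every subsystem of $k$ inequalities. If there are $O(N)$ inequalities in all and $k$ is nearly linear, these subsystems are a substantial part of the problem. This leads to three questions.

\begin{enumerate}
\item Can a moderate number of rounds of $\cH_k$ improve the worst-case gap for problems such as maximum cut or vertex cover?
\item Can the factor $\log k$ be improved for sparse formulations, perhaps to a power of $k$?
\item Do $k$ halfspaces make progress as quickly as $k$-dimensional projections?
\end{enumerate}

We answer all three in the negative for the formulations described next, with $k$ as large as a constant times $N/\log N$.

\paragraph{Constraint satisfaction problems.}
Fix the set of values $\{0,\dots,q-1\}$. A {\it factor graph} $G$ is a bipartite graph whose nodes are {\it variables} and {\it constraints}. An {\it instance} $\cI$ attaches to each constraint a payoff function of the adjacent variables, with values in $[0,1]$. The largest average payoff of an assignment is $\opt(\cI)$.

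The {\it basic LP} chooses a {\it table} at each node. At a variable, this is a probability distribution on its values. At a constraint, it is a joint distribution for the adjacent variables, having their tables as marginals. The objective $\val$ is the average expected payoff, and its maximum is $\lp(\cI)$.

When $G$ has no 4-cycle, we eliminate the equations as follows. A {\it pattern} $\pi$ is an assignment of nonzero values to a set $\dom\pi$, which is either one variable or at least two variables of one constraint. Let $x_\pi$ be the probability of $\pi$. These numbers determine the tables by inclusion--exclusion. Any real vector $(x_\pi)$ gives signed tables of total mass one with consistent marginals, and $P(G)\subseteq[0,1]^N$ denotes the polytope of vectors whose tables are nonnegative. For binary variables and pairwise constraints, this is the McCormick relaxation with coordinates $x_v$ and $x_{uv}$.

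\begin{definition}
A point of $P(G)$ is {\it $\epsilon$-positive} if all its table entries are at least $\epsilon$. A graph is {\it $(\gamma,m)$-sparse} if every nonempty set $S$ of at most $m$ nodes spans at most $(1+\gamma)(|S|-1)$ edges.
\end{definition}

For each fixed $\gamma>0$, a random graph with $n$ nodes and $O(n)$ edges is $(\gamma,\Omega(n))$-sparse with high probability once its few short cycles are removed. Our main result says that on such graphs, with bounded degrees, every $\epsilon$-positive point survives.

\begin{theorem}\label{thm:main}
For all $q,D\ge2$ and $\epsilon>0$ there are $\gamma,\delta>0$ with the following property. Let $G$ be a $(\gamma,m)$-sparse factor graph with degrees at most $D$ and no 4-cycle. Let $\bar x\in P(G)$ be $\epsilon$-positive, and put $Q=\{x\in P(G):\|x-\bar x\|_2^2\le m\}$. If $k\ge2$ and $\max\{k,r\}\log k\le\delta m$, then
$$\bar x\in\cB_k^r(Q)\subseteq\cH_k^r(P(G)).$$
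\end{theorem}

Starting from $Q$ allows us to include an objective cutoff among the constraints. We can include branching as well. A {\it $k$-refutation} of a convex set $K\subseteq[0,1]^N$ is a finite rooted tree of sets, with $K$ at the root and $\emptyset$ at every leaf. An internal node $K'$ either has the single child $\cB_k(K')$, which counts as a {\it round}, or has the two children $K'\cap\{x_i=0\}$ and $K'\cap\{x_i=1\}$ for some $i$.

For $\tau>0$, call $K$ {\it $\tau$-hard} if, for every $k\ge2$ with $k\log k\le\tau$, each $k$-refutation with at most $\tau/\log k$ rounds on every path has at least $2^\tau$ leaves. In particular, $\cB_k^r(K)\ne\emptyset$ for these $k$ and all $r\le\tau/\log k$.

\begin{corollary}\label{cor:csp}
For every instance $\cI_0$ and every $\epsilon>0$ there is $\delta>0$ such that the following holds for infinitely many $n$. There is an instance $\cI$ with $n$ variables and $O(n)$ constraints, using only payoff functions of $\cI_0$, whose factor graph $G$ has no 4-cycle and satisfies
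$$\opt(\cI)\le\opt(\cI_0)+\epsilon,\qquad \{x\in P(G):\val(x)\ge\lp(\cI_0)-\epsilon\}\ \text{ is $\delta n$-hard}.$$
In particular, the maximum of $\val$ over $\cH_k^r(P(G))$ is at least $\lp(\cI_0)-\epsilon$ whenever $k\ge2$ and $\max\{k,r\}\log k\le\delta n$.
\end{corollary}

\begin{corollary}\label{cor:stable}
For every $\epsilon>0$ there are $\delta>0$ and infinitely many graphs of bounded degree such that, with $n$ the number of vertices, every stable set has size at most $\epsilon n$, and
$$\Big\{x\in[0,1]^n:\ x_u+x_v\le1\text{ for every edge }uv,\ \ \sum_vx_v\ge\big(\tfrac12-\epsilon\big)n\Big\}\ \text{ is $\delta n$-hard}.$$
\end{corollary}

Taking a large complete graph for $\cI_0$ gives gaps arbitrarily close to 2 for maximum cut. Complementing the variables in Corollary~\ref{cor:stable} does the same for vertex cover. This answers Question 1. With $k=2$, the gaps survive linearly many rounds of split cuts.

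For Question 2, combine the corollaries with Proposition~\ref{prop:upper}. These relaxations have $k$-halfspace rank $\Theta(n/\log k)$ throughout the range $k\ge2$, $k\log k\le\delta n$. Thus the rank is still of order $n/\log n$ for some $k$ of order $n/\log n$, although it equals one once $k$ reaches the number of inequalities, which is $O(n)$. The rank with respect to $\cP_k$ is $O(n/k)$, which answers Question 3.

The bounds on rounds of $\cH_k$ pass to any relaxation containing an integral affine image of $P(G)$ (Proposition~\ref{prop:basic}). One example is the formulation whose coordinates are the table entries. For $\cB_k$, the stated coordinates matter: equations in $0/1$ variables can be merged into a single equation, so $\cB_2$ solves the table formulation in one round.

\paragraph{A comparison with earlier lower bounds.}
For CG cuts, Chv\'atal, Cook and Hartmann~\cite{CCH} proved a linear rank bound for stable sets in sparse graphs. Integrality gaps at high CG rank were obtained for several particular problems by Buresh-Oppenheim et al.~\cite{BGHMP} and by Singh and Talwar~\cite{ST}. For stronger cuts, Pokutta and Schulz~\cite{PS} and Dash and Dubey~\cite{DD} gave rank bounds on specially constructed polytopes. Fleming et al.~\cite{FGI} proved a linear depth bound for refuting Tseitin formulas by semantic cuts with two premises.

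For lift-and-project methods, Schoenebeck, Trevisan and Tulsiani~\cite{STT}, following Arora et al.~\cite{ABLT}, showed that gaps of $2-\epsilon$ for vertex cover and maximum cut survive linearly many Lov\'asz--Schrijver rounds. The closest statement for all constraint satisfaction problems is that of Ghosh and Tulsiani~\cite{GT}: basic LP gaps survive $\Omega(\log n/\log\log n)$ Sherali--Adams levels. A linear bound is false for that hierarchy, since $n^c$ levels beat the factor 2 for maximum cut for every fixed $c>0$~\cite{HST}. What Corollary~\ref{cor:csp} adds is a bound for all constraint satisfaction problems that has the optimal order in both $n$ and $k$, for $k\log k\le\delta n$.

\paragraph{The method.}
As in~\cite{CCH,BGHMP}, we show that a point survives one more round if suitable nearby points have survived so far. Fixing a coordinate for each of the $k$ halfspaces, and paying for it in later rounds, would give at most $n/k$ rounds. We pay instead for the squared Euclidean displacement from $\bar x$. A random $0/1$ point violates $k$ inequalities by no more than a displacement of squared length $O(\log k)$ can absorb, apart from the effect of their largest coefficients. We handle those coefficients by making the point a genuine assignment near them. We also control the component along the previous displacement, so that the squared lengths essentially add.

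Several ingredients are borrowed. Closing a set under short paths, and spreading a correction over its neighborhood, follow the approach of~\cite{ABLT,STT}. Sampling through random partitions into trees is used in~\cite{CMM,GT}, and random lifts of a gap instance in~\cite{Yos,GT}. Lemma~\ref{lem:select} uses pipage rounding with a concave estimator, as in Harvey and Olver~\cite{HO}. The separate treatment of large and small coefficients is familiar from Rademacher sums~\cite{MS}.

\section{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:csp} and~\ref{cor:stable}}

Until the proofs of the corollaries, $q$ and $D$ are fixed, and every factor graph has degrees at most $D$ and no 4-cycle. All constants may depend on $q$ and $D$. We may assume $\epsilon\le1/2$.

\begin{definition}
The {\it home} of a pattern is its variable if its domain is a singleton, and otherwise the unique constraint containing its domain. For a partial assignment $\alpha$, the {\it overwriting map} $T_\alpha$ is defined as follows. If $\pi$ and $\alpha$ disagree on a variable, then $(T_\alpha x)_\pi=0$. Otherwise $(T_\alpha x)_\pi=x_{\pi'}$, where $\pi'$ is the part of $\pi$ outside $\dom\alpha$, and $x_\emptyset=1$.
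\end{definition}

In each table, $T_\alpha$ fixes the variables of $\dom\alpha$ and leaves the joint distribution of the other variables unchanged. This differs from conditioning.

\begin{prop}\label{prop:basic}
The following hold.
\begin{enumerate}
\item If an affine map $A$ sends $0/1$ points to $0/1$ points and $A(K)\subseteq K'$, then $A(\cB_k(K))\subseteq\cB_k(K')$. The same is true of $\cH_k$ if $A$ has integer coefficients.
\item $T_\alpha$ maps each of $P(G)$ and $\{0,1\}^N$ into itself. It reads only coordinates whose domains avoid $\dom\alpha$. A composition of overwriting maps is an overwriting map on the union of their domains.
\item Restricting an $\epsilon$-positive point to the patterns of an induced subgraph gives an $\epsilon$-positive point.
\item Adding a vector $u$ changes each table entry by at most $q^D\|u\|_\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
For 1, pull back the $k$ halfspaces through $A$. Part 2 follows from the definition and the description by tables. For 3, the new tables are marginals of the old ones. For 4, write the indicator of the value $0$ as one minus the indicators of the other values. Each table entry then expands into at most $q^D$ terms with coefficients $\pm1$.
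\end{proof}

We need two rounding tools. The first says that on a small sparse graph, a positive point comes from a random assignment with dependence of bounded range. Its proof combines known constructions and is given in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
For every $\epsilon>0$ there are $\gamma>0$ and $\rho$ as follows. Let $G$ be $(\gamma,m)$-sparse with at most $m$ nodes, and let $z\in P(G)$ be $\epsilon$-positive. There is a random assignment $\zeta$ such that
\begin{enumerate}
\item its distribution at each node is the table of $z$;
\item for suitable independent random variables $\omega_w$, one per node, each $\zeta_v$ is a function of those $\omega_w$ with $w$ within distance $\rho$ of $v$;
\item any $s$ variables take any prescribed values with probability at least $(\epsilon/2)^s$.
\end{enumerate}
\end{lemma}

The second tool selects one outcome of such an experiment. It matches the usual concentration bound for many functions, and controls two further functions much more tightly.

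\begin{lemma}\label{lem:select}
Let $\omega=(\omega_w)_{w\in I}$ be finitely many independent random variables. Let $(I_\nu)$ be finitely many subsets of $I$, each of size at most $M$, such that each $w$ lies in at most $M$ of them. Call $f=\sum_\nu f_\nu$ a {\it local sum with bounds $b$} if $f_\nu$ is a measurable function of $(\omega_w)_{w\in I_\nu}$ and $|f_\nu|\le b_\nu$.

Let $f^0,\dots,f^{\ell+1}$ be local sums with bounds $b^0,\dots,b^{\ell+1}$, where $\ell\ge1$. For a constant $C=C(M)$, some value of $\omega$ satisfies
$$f^0\ge\E f^0,\qquad f^{\ell+1}\le\E f^{\ell+1}+C\|b^{\ell+1}\|_\infty,\qquad f^j\le\E f^j+C\sqrt{\ln(2\ell)}\,\|b^j\|_2\quad(1\le j\le\ell).$$
\end{lemma}

\begin{proof}
Color $I$ greedily with $M^2$ colors so that no $I_\nu$ contains two elements of one color. We fix one color class at a time, integrating over the variables not yet fixed. Fixing a class changes the expectation of $f^j$ by $\sum_w\xi^j_w(\omega_w)$, where $w$ ranges over the class, each $\xi^j_w$ has mean zero, and
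$$|\xi^j_w|\le a^j_w:=2\sum_{\nu:\,w\in I_\nu}b^j_\nu,\qquad \|a^j\|_2\le2\sqrt M\|b^j\|_2,\qquad\|a^j\|_\infty\le2M\|b^j\|_\infty.$$
It suffices to obtain the three estimates for one class, in terms of the vectors $a^j$. Put $\lambda=\sqrt{\ln(2\ell)}$. Among $1\le j\le\ell$, discard the indices with $a^j=0$, and scale the others so that $\|a^j\|_2=\lambda$.

The mean of a bounded random vector lies in the convex hull of its range. Hence for each $w$ there is a finitely supported distribution $p_w$ under which all the $\xi^j_w$ have mean zero. We modify these distributions within their supports. Write $\mu^j_w$ for the current mean of $\xi^j_w$, and set
$$\Psi=\sum_{j=1}^{\ell}\exp\Big(\sum_{w:\,a^j_w\le1/12}\big(\mu^j_w-6(\mu^j_w)^2\big)\Big).$$
Initially $\Psi\le\ell$. Consider a line along which only three of the $p_w$ change. The second derivative of the $j$-th exponential is a positive multiple of
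$$\Big(\sum_w\dot\mu^j_w(1-12\mu^j_w)\Big)^2-12\sum_w(\dot\mu^j_w)^2,$$
with sums over $a^j_w\le1/12$. This is nonpositive by Cauchy--Schwarz, since $|1-12\mu^j_w|\le2$. So $\Psi$ is concave on the line.

As long as three of the $p_w$ are not point masses, there is such a line that preserves both $\sum_w\mu^0_w$ and $\sum_w\mu^{\ell+1}_w$. Move to an endpoint of the feasible segment at which $\Psi$ is no larger. Some support shrinks, so eventually all but at most two of the $p_w$ are point masses.

At this point $\Psi\le\ell$. For $1\le j\le\ell$, the indices with $a^j_w\le1/12$ therefore contribute at most $\ln\ell+6\lambda^2$ to $\sum_w\mu^j_w$. The others contribute at most $12\sum_w(a^j_w)^2=12\lambda^2$. The total is at most $19\lambda\|a^j\|_2$. Finally, replace each remaining $p_w$ by a point of its support at which $\xi^0_w\ge\mu^0_w$. This does not decrease the sum for $j=0$, and changes the sum for any other $j$ by at most $4\|a^j\|_\infty$.
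\end{proof}

The next lemma is the central step. It protects a point against $k$ halfspaces using only perturbations of squared length $O(\log k)$.

\begin{lemma}\label{lem:protect}
For $\epsilon>0$ and $0<\theta\le\epsilon q^{-D}$ there are $\gamma,C>0$ as follows. Let $k\ge2$, $\Delta=C\lceil\log k\rceil$ and $m\ge k\Delta$. Let $G$ be $(\gamma,m)$-sparse, let $z\in P(G)$ be $\epsilon$-positive, and let $y\in[-1,1]^N$. Define
$$\cU=\{u:\|u\|_\infty\le\theta,\ \|u\|_2^2\le\Delta,\ \ip yu\le\Delta\},\qquad K=\{T_\alpha(z+u):u\in\cU,\ |\dom\alpha|\le\Delta\}.$$
Then $z\in\cB_k(K)$.
\end{lemma}

\begin{proof}
Note that $K\subseteq P(G)$ by Proposition~\ref{prop:basic}. Fix $k$ inequalities valid for $K$, and an arbitrary vector $g^0$. We will find $X\in\{0,1\}^N$ that satisfies the inequalities and has $\ip{g^0}X\ge\ip{g^0}z$. The lemma then follows by separation.

\medskip\noindent{\bf Constants.}
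Take $\gamma,\rho$ from Lemma~\ref{lem:sample} and put $p=\lceil\log k\rceil$. For a pattern $\pi$, let $I_\pi$ be the set of nodes within distance $\rho+3$ of its home. These sets satisfy the hypothesis of Lemma~\ref{lem:select} with a constant $M$. Choose a constant $C_0\ge1$ so that, for $\ell=2k$, the errors in that lemma are at most $C_0\|b\|_\infty$ and $C_0\sqrt p\,\|b\|_2$.

The domain of a pattern meets the domains of at most $B=D(D+1)q^D$ patterns. Put
$$c_0=(\epsilon/2)^{D^3},\quad n_0=\lceil4C_0^2/c_0^2\rceil\,p,\quad s_0=B^2n_0,\quad c_1=\frac{c_0}{2^{D+1}B^2},\quad C_1=B+\frac1\theta.$$
Choose an integer constant $\kappa$ with $\theta c_1\ln(\kappa/(2B))\ge2C_1^2$. Set $s_1=\kappa s_0$ and $\Delta=4C_1s_1$, which defines $C$. Since $C_0^2p\le s_0$, we have
\begin{equation}\label{eq:Delta}
\Delta\ge4C_0^2p,\qquad\Delta\ge C_0^2p/\theta+2C_0+2Bs_1.
\end{equation}

\noindent{\bf Step 1: preparing one inequality.}
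Let $\ip gx\le d$ be one of the $k$ inequalities. Order the patterns by nonincreasing $|g_\pi|$, and let $a_1\ge a_2\ge\cdots$ be these absolute values, padded with zeros. If some integer $s\in[s_0,s_1]$ satisfies $C_1sa_s\le c_1s_0a_{s_0}$, fix such an $s$. Otherwise put $s=s_0$.

Let $W$ be the union of the domains of the first $s$ patterns, and let $J$ be the set of patterns whose domains meet $W$. Then $|W|\le Ds\le\Delta$ and $|J|\le Bs$. Define
$$\sigma=\max\{\ip gu:u\in\cU,\ u_\pi=0\text{ for }\pi\in J\}\ge0.$$
We claim that
\begin{equation}\label{eq:scale}
C_1sa_s\le c_1s_0a_{s_0}+\sigma/2.
\end{equation}
This is immediate in the first case. In the second case, $a_t>c_1s_0a_{s_0}/(C_1t)$ for all $s_0\le t\le s_1$. Put $u_\pi=\theta\operatorname{sgn}(g_\pi)$ on those of the first $s_1$ patterns that are not in $J$, and $u_\pi=0$ elsewhere. Then $u\in\cU$, and so
$$\sigma\ge\theta\sum_{t=Bs_0+1}^{s_1}a_t\ge\frac{\theta c_1}{C_1}\,s_0a_{s_0}\ln\frac\kappa{2B}\ge2C_1s_0a_{s_0}.$$
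This proves~\eqref{eq:scale}.

Next dualize the constraint $\ip yu\le\Delta$, which is strict at $u=0$. We obtain $\lambda\ge0$ such that
$$\sigma=\lambda\Delta+\max\{\ip{\tilde g}u:\|u\|_\infty\le\theta,\ \|u\|_2^2\le\Delta\},$$
where $\tilde g$ equals $g-\lambda y$ outside $J$ and vanishes on $J$. Note that $\|\tilde g\|_\infty\le a_s+\lambda$. We claim that
\begin{equation}\label{eq:tail}
C_0\sqrt p\,\|\tilde g\|_2\le\frac{\sigma-\lambda\Delta}2+\frac{C_0^2p}{2\theta}(a_s+\lambda).
\end{equation}
We may assume $\tilde g\ne0$. Taking $u=\tau\tilde g$ with $\tau=\min\{\sqrt\Delta/\|\tilde g\|_2,\ \theta/\|\tilde g\|_\infty\}$ gives $\sigma-\lambda\Delta\ge\tau\|\tilde g\|_2^2$. If the first term attains the minimum, use $\Delta\ge4C_0^2p$. If the second does, use $C_0\sqrt p\,\|\tilde g\|_2\le\tau\|\tilde g\|_2^2/2+C_0^2p/(2\tau)$.

Finally, we identify events that create slack in the inequality. For an assignment $\zeta$, let $g(\zeta)$ be the sum of $g_\pi$ over the patterns that $\zeta$ extends. Suppose $a_{s_0}>0$. Among the first $s_0$ patterns, greedily choose $n_0$ so that no pattern has a domain meeting the domains of two chosen ones. This is possible because each choice excludes at most $B^2$ patterns.

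Let $\pi$ be chosen and put $A=\dom\pi$. By M\"obius inversion,
$$g_\pi=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}g(\pi|_{A'}),$$
where $\pi|_{A'}$ is extended by zeros. Hence two assignments $\zeta^-,\zeta^+$ that vanish outside $A$ satisfy $g(\zeta^+)-g(\zeta^-)\ge2^{-D}a_{s_0}$. Call $\pi$ {\it improvable} for $\zeta$ if $\zeta$ agrees with $\zeta^-$ on all variables within distance two of $A$. There are at most $D^3$ such variables. If $\pi$ is improvable, changing the values on $A$ to those of $\zeta^+$ increases $g(\zeta)$ by at least $2^{-D}a_{s_0}$. The increases from different chosen patterns add up. If $a_{s_0}=0$, we choose no patterns.

\medskip\noindent{\bf Step 2: choosing the point.}
Carry out Step 1 for each inequality. Let $G^*$ be induced by the nodes within distance two of the union of the $k$ sets $W$. It has at most $kDs_1(1+D+D^2)\le k\Delta\le m$ nodes, and it contains all variables of each of its constraints.

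Apply Lemma~\ref{lem:sample} to the restriction of $z$ to $G^*$, and extend the resulting assignment $\zeta$ by zeros. If the home of $\pi$ lies in $G^*$, let $X_\pi$ indicate whether $\zeta$ extends $\pi$. For every other $\pi$, let $X_\pi$ be an independent Bernoulli variable with mean $z_\pi$, whose randomness is attached to the home of $\pi$. Then $X\in\{0,1\}^N$ and $\E X=z$.

Apply Lemma~\ref{lem:select} with $f^0=\ip{g^0}X$ and $f^{2k+1}=\ip yX$. Each inequality supplies two more local sums: $\ip{\tilde g}X$, and minus the number of its improvable patterns. Each chosen pattern is improvable with probability at least $c_0$. We obtain an outcome with $\ip{g^0}X\ge\ip{g^0}z$ in which, for each inequality,
\begin{equation}\label{eq:outcome}
\ip y{X-z}\le C_0,\qquad\ip{\tilde g}{X-z}\le C_0\sqrt p\,\|\tilde g\|_2.
\end{equation}
Moreover, if $a_{s_0}>0$, then at least $c_0n_0-C_0\sqrt{pn_0}\ge c_0n_0/2$ of its chosen patterns are improvable.

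\medskip\noindent{\bf Step 3: checking an inequality.}
Return to the notation of Step 1. By~\eqref{eq:outcome}, \eqref{eq:tail} and~\eqref{eq:Delta},
\begin{equation}\label{eq:outside}
\sum_{\pi\notin J}g_\pi(X_\pi-z_\pi)\le C_0\sqrt p\,\|\tilde g\|_2+\lambda(C_0+Bs)\le\frac\sigma2+\frac{sa_s}\theta.
\end{equation}
Let $\zeta'$ result from $\zeta$ by improving all improvable patterns. It differs from $\zeta$ only on $W$, and $g(\zeta')-g(\zeta)\ge c_1s_0a_{s_0}$. Let $u$ attain $\sigma$, let $\alpha$ be the restriction of $\zeta'$ to $W$, and put $x'=T_\alpha(z+u)\in K$.

Outside $J$ we have $x'=z+u$. For $\pi\in J$, the coordinate $X_\pi$ indicates whether $\zeta$ extends $\pi$. If $\dom\pi\subseteq W$, then $x'_\pi$ indicates whether $\zeta'$ extends $\pi$. The other patterns of $J$ have $|g_\pi|\le a_s$ and $x'_\pi\in[0,1]$. Therefore
$$\sum_{\pi\in J}g_\pi(x'_\pi-X_\pi)\ge c_1s_0a_{s_0}-Bsa_s.$$
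Together with~\eqref{eq:outside} and~\eqref{eq:scale}, this gives
$$\ip g{x'}-\ip gX\ge c_1s_0a_{s_0}+\sigma/2-C_1sa_s\ge0.$$
Hence $\ip gX\le\ip g{x'}\le d$.
\end{proof}

Repeated perturbations may eventually destroy positivity at some coordinates. We will delete the variables involved. The next lemma shows that this costs only a small correction nearby.

\begin{lemma}\label{lem:delete}
For every $\epsilon>0$ there is $\gamma>0$ as follows. Let $R\ge1+2/\epsilon$ be an integer, let $G$ be $(\gamma,m)$-sparse, and let $z\in P(G)$ be $\epsilon$-positive. Let $W$ be a set of variables such that the set $W^+$ of nodes within distance $2R$ of $W$ has size at most $m$.

Then there is a vector $h$, supported on patterns with homes in $W^+$ and satisfying $\|h\|_\infty\le1/(R-1)$, such that
$$z\in\conv\{T_\beta(z+h):W\subseteq\dom\beta\subseteq W^+\}.$$
\end{lemma}

\begin{proof}
For $1\le j\le R$, let $W_j$ be the set of variables within distance $2j-2$ of $W$, and let $E_j$ be the set of constraints at distance $2j-1$. Write $z_e$ for the table at $e$. For $e\in E_j$, let $\hat z_e$ be the product of the two marginals of $z_e$ on its variables inside and outside $W_j$. Define $z'$ by
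$$z'_e=z_e+\frac{z_e-\hat z_e}{R-1}\qquad(e\in E_1\cup\dots\cup E_R),$$
keeping all other tables. Both marginals of $z_e$ are preserved, and $z'$ is $\epsilon/2$-positive. The vector $h=z'-z$ has the required support and size.

Let $z^j$ be $z'$ with the tables on $E_j$ replaced by $\hat z_e$. Then $z=\frac1R\sum_jz^j$. Apply Lemma~\ref{lem:sample} to the restriction of $z'$ to the nodes within distance $2j-1$ of $W$. This gives a random assignment $\beta$ on $W_j$ with the marginals prescribed by $z'$. The point $\E\,T_\beta z'$ has table $\hat z_e$ at $e\in E_j$, and has the tables of $z'$ elsewhere. Thus it equals $z^j$.
\end{proof}

It remains to prevent these corrections from accumulating at one constraint.

\begin{definition}
Fix an integer $R\ge1$, and put $\Lambda=4R(D+1)D^{2R+1}$. Let $F$ be a set of nodes. Call $F$ {\it saturated} if it contains all variables of each of its constraints. A {\it short ear} of $F$ is a path of length between $2$ and $4R+1$, with distinct ends in $F$ and interior outside $F$. Call $F$ {\it closed} if it is saturated and has no short ear.

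Let $\halo(F)$ be the set of nodes outside $F$ within distance $2R$ of $F$. With $e(F)$ the number of edges spanned by $F$, put
$$\cost(F)=|F|+\Lambda\big(|F|-e(F)\big).$$
\end{definition}

If $G$ is $(\gamma,m)$-sparse with $\gamma\le1/(2\Lambda)$, then
\begin{equation}\label{eq:cost}
|F|\le2\cost(F)\qquad\text{whenever }|F|\le m.
\end{equation}

\begin{lemma}\label{lem:close}
Let $G$ be $(\gamma,m)$-sparse, with $\gamma\le1/(2\Lambda)$ and $m\ge2\Lambda$. Let $F$ be closed with $|F|\le m/2$, and let $S$ be a set of nodes with $\cost(F)+2\Lambda|S|\le m/4$. Then there is a closed set $F'\supseteq F\cup S$ such that
\begin{enumerate}
\item $|F'|\le m/2$ and $\cost(F')\le\cost(F)+2\Lambda|S|$;
\item no node of $\halo(F)\setminus F'$ is within distance $2R$ of $F'\setminus F$ in the graph $G-F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the connected components of $\halo(F)$ {\it patches}. Choose a nearest node of $F$ for each node of the halo. Adjacent nodes receive the same choice, since otherwise their shortest paths would give a short ear. Hence each patch lies in a ball of radius $2R$ and has at most $D^{2R+1}$ nodes. As $F$ is saturated, constraints in the halo are at odd distance from $F$. Their variables therefore lie in $F$ or in the same patch.

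For $v\notin F$, let $[v]$ consist of $v$, its variables outside $F$ if $v$ is a constraint, and all patches containing one of these nodes. This set is connected and has at most $(D+1)D^{2R+1}$ nodes. It contains every patch that it meets, and $F\cup[v]$ is saturated.

Starting from $F$, add $[v]$ for each $v\in S\setminus F$ in turn. Then, while the current set has a short ear, add $[v]$ for all its interior nodes $v$. Let $F'$ be the resulting closed set. Each step adds at most $\Lambda$ nodes.

Adding a connected set increases the number of nodes minus the number of edges by at most one. So a step of the first kind increases the cost by at most $2\Lambda$. Adding the interior of an ear decreases this difference by at least one. The other nodes of that step can be added one by one, each adjacent to a node already present. So a step of the second kind does not increase the cost. By induction and~\eqref{eq:cost}, the size is at most $m/2$ after every step. This proves 1.

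For 2, let $v\in\halo(F)\setminus F'$. Its patch is disjoint from $F'$, so a path of length at most $2R$ from $v$ first meets $F'$ in a node of $F$. If 2 failed, another such path would first meet $F'$ in a node of $F'\setminus F$. Their union would contain a short ear of $F'$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=\epsilon q^{-D}/6$, $R=1+\lceil1/\theta\rceil$ and $\Lambda'=2\Lambda/\theta^2$. By Proposition~\ref{prop:basic}, a vector within $\ell_\infty$-distance $3\theta$ of $\bar x$, or of a restriction of $\bar x$, is $\epsilon/2$-positive. Choose $\gamma\le1/(2\Lambda)$ small enough for Lemmas~\ref{lem:protect} and~\ref{lem:delete} with parameter $\epsilon/2$. Let $\Delta=O(\log k)$ be as in Lemma~\ref{lem:protect}, and put $\Delta'=(3\Lambda'+1)\Delta$.

By choosing $\delta$ small, we ensure that $m\ge\max\{2\Lambda,k\Delta\}$ and that $r\Delta'/m$ is at most any desired positive constant.

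A {\it state} consists of the following data:
\begin{itemize}
\item a closed set $F$ with $|F|\le m/2$;
\item vectors $y,h$ indexed by the patterns of $G-F$, with $\|y\|_\infty,\|h\|_\infty\le\theta$, where $h$ is supported on patterns with homes in $\halo(F)$;
\item a partial assignment $\alpha$ whose domain contains the variables of $F$.
\end{itemize}
Since $F$ is saturated, the patterns of $G-F$ are exactly those whose domains avoid $F$. The {\it point} of the state is $T_\alpha(\bar x+y+h)\in P(G)$, with $y,h$ extended by zeros. Its {\it weight} is
$$\cost(F)+\Lambda'\|y\|_2^2+\big|\dom\alpha\setminus(F\cup\halo(F))\big|.$$
Let $K_t$ be the convex hull of the points of states of weight at most $t$. Clearly $\bar x\in K_0$. By~\eqref{eq:cost}, the point of a state of weight at most $t$ differs from $\bar x+y$ in $O(t)$ coordinates. Its squared distance from $\bar x$ is therefore $O(t)$, and $K_{r\Delta'}\subseteq Q$ for small $\delta$. The theorem follows by applying the next claim $r$ times.

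\medskip\noindent{\bf Claim:} If $0\le t\le(r-1)\Delta'$, then $K_t\subseteq\cB_k(K_{t+\Delta'})$.

\medskip
The right-hand side is convex, so consider one state $(F,y,h,\alpha)$ of weight at most $t$. Let $z$ be the restriction of $\bar x+y+h$ to $G-F$. We may regard $T_\alpha$ as a map from the coordinates of $G-F$ to those of $G$. Apply Lemma~\ref{lem:protect} to $z$ and $y$ in $G-F$, followed by Proposition~\ref{prop:basic}, part 1. It suffices to prove that
\begin{equation}\label{eq:goal}
T_\alpha T_\beta(z+u)\in K_{t+\Delta'}\qquad\text{for all }u\in\cU\text{ and }|\dom\beta|\le\Delta.
\end{equation}

The definition of $\cU$ gives $\|y+u\|_2^2\le\|y\|_2^2+3\Delta$. Let $J$ be the set of patterns with $|y_\pi+u_\pi|>\theta$, and let $S$ be the set of their homes. For small $\delta$,
$$\cost(F)+2\Lambda|S|\le\cost(F)+\Lambda'\|y+u\|_2^2\le t+3\Lambda'\Delta\le m/4.$$
Take $F'$ from Lemma~\ref{lem:close}, and let $W$ be the set of variables in $F'\setminus F$. By~\eqref{eq:cost}, $|F'|\le2r\Delta'$. So for small $\delta$, at most $m$ nodes lie within distance $2R$ of $W$.

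Lemma~\ref{lem:delete}, applied to $z+u$ in $G-F$, now gives a correction $h^*$ with $\|h^*\|_\infty\le\theta$. It shows that the point in~\eqref{eq:goal} is a convex combination of points
$$T_\alpha T_\beta T_{\beta'}(z+u+h^*),\qquad W\subseteq\dom\beta'\subseteq F'\cup\halo(F').$$
Write such a composition as $T_{\alpha'}$. The domain of $\alpha'$ contains all variables of $F'$. Let $y'$ and $h'$ be the restrictions of $y+u$ and $h+h^*$ to $G-F'$.

No pattern of $J$ remains in $G-F'$. Hence $\|y'\|_\infty\le\theta$ and $\|y'\|_2^2\le\|y+u\|_2^2-\theta^2|J|$. By Lemma~\ref{lem:close}, part 2, the supports of $h$ and $h^*$ are disjoint in $G-F'$. Hence $\|h'\|_\infty\le\theta$, and the support of $h'$ has its homes in $\halo(F')$. Thus $(F',y',h',\alpha')$ is a state, and its point is the one displayed above. Finally,
$$\cost(F')+\Lambda'\|y'\|_2^2\le\cost(F)+2\Lambda|J|+\Lambda'\big(\|y\|_2^2+3\Delta-\theta^2|J|\big)=\cost(F)+\Lambda'\|y\|_2^2+3\Lambda'\Delta.$$
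The third term of the weight increases by at most $|\dom\beta|\le\Delta$. The new weight is therefore at most $t+\Delta'$, which proves~\eqref{eq:goal}.
\end{proof}

Overwriting also takes care of branching.

\begin{lemma}\label{lem:branch}
In the setting of Theorem~\ref{thm:main}, assume $m\ge D$, and let $\Pi$ be the projection onto some of the coordinates. Let $K$ be a convex subset of the unit cube that contains $\Pi T_\alpha(Q)$ whenever $|\dom\alpha|\le m$. Then $K$ is $\min\{\delta m,\lfloor m/D\rfloor\}$-hard.
\end{lemma}

\begin{proof}
Consider a $k$-refutation with at most $r$ rounds on each path, where $\max\{k,r\}\log k\le\delta m$. Say that $\alpha$ {\it decides} $\pi$ if it extends $\pi$ or disagrees with it. Then $(T_\alpha x)_\pi$ is constant, and remains so when $\alpha$ is extended.

Walk down the tree, starting with $\alpha=\emptyset$. At a branching on a decided pattern, take the corresponding child. At any other branching, make a free choice of child, and extend $\alpha$ on at most $D$ variables to decide the pattern accordingly.

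Suppose that at most $\lfloor m/D\rfloor$ free choices have been made, and that the current node follows $j\le r$ rounds. For the current $\alpha$, induction along the path and Proposition~\ref{prop:basic} show that the node contains $\Pi T_\alpha(\cB_k^j(Q))$. This set is nonempty by Theorem~\ref{thm:main}, so the node is not a leaf. Thus all $2^{\lfloor m/D\rfloor}$ sequences of free choices can be carried out, and they lead to disjoint subtrees.
\end{proof}

We will use that $\|T_\alpha x-\bar x\|_2^2=O(m)$ for $x\in Q$ and $|\dom\alpha|\le m$. The hard instances come from the following standard construction, proved in Appendix~\ref{app:lift}.

\begin{lemma}\label{lem:lift}
Let $G_0$ be any factor graph with $v_0$ variables and at least one constraint, and let $0<\epsilon\le1/2$. There is $D$ such that, for every $\gamma>0$, there is $\eta>0$ with the following property. For every sufficiently large multiple $n$ of $v_0$ there is a factor graph $G$ such that
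\begin{enumerate}
\item $G$ has $n/v_0$ copies of each variable of $G_0$, and each constraint of $G$ has a {\it type} $e$, a constraint of $G_0$, and is joined to one copy of each variable of $e$;
\item $G$ is $(\gamma,\eta n)$-sparse, has degrees at most $D$ and no 4-cycle, and has between $n$ and $Dn$ constraints;
\item for every assignment, the distribution of the type and the values of a uniformly random constraint is within total variation distance $\epsilon$ of the {\it ideal} distribution, obtained by choosing a uniform type and independent uniform copies of its variables.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:csp}]
Apply Lemma~\ref{lem:lift} to the factor graph of $\cI_0$, using the $\gamma$ that Theorem~\ref{thm:main} gives for $q$, $D$ and $\epsilon q^{-D}$. Give each constraint the payoff function of its type. Under the ideal distribution, the payoff of any assignment is the expected payoff of a random assignment of $\cI_0$. Hence $\opt(\cI)\le\opt(\cI_0)+\epsilon$.

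Mix an optimal LP solution of $\cI_0$ with the uniform tables, with weights $1-\epsilon$ and $\epsilon$, and copy its tables to $G$. The resulting point $\bar x$ is $\epsilon q^{-D}$-positive and has value at least $\lp(\cI_0)-2\epsilon$.

Put $m=\eta n$. The affine function $\val$ has $O(n)$ linear coefficients, each of size $O(1/n)$. So on all the sets $T_\alpha(Q)$ with $|\dom\alpha|\le m$, it differs from $\val(\bar x)$ by $O(\sqrt\eta)$. Decreasing $\eta$ preserves sparsity and makes this at most $\epsilon$. Apply Lemma~\ref{lem:branch} and rescale $\epsilon$. For the last assertion, if $K$ is the hard polytope, then $\emptyset\ne\cB_k^r(K)\subseteq K\cap\cH_k^r(P(G))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Let $G_0$ have $t\ge2/\epsilon$ binary variables and one constraint for each pair. Apply Lemma~\ref{lem:lift} with accuracy $\epsilon^2/4$, using the $\gamma$ that Theorem~\ref{thm:main} gives for $3$, $D$ and $\epsilon3^{-D}$. Then $G$ is the vertex--edge incidence graph of a simple graph $\Gamma$.

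Suppose that a vertex set has densities $d_1,\dots,d_t$ in the $t$ classes of copies, with mean $d\ge\epsilon$. The ideal probability that both ends of an edge lie in this set is
$$\frac{(\sum_id_i)^2-\sum_id_i^2}{t(t-1)}\ge d\Big(d-\frac1t\Big)\ge\frac{\epsilon^2}2.$$
So the set spans an edge of $\Gamma$. Delete the fewer than $\epsilon n$ isolated vertices. A stable set now contains at most a $2\epsilon$ fraction of the remaining vertices.

Exchange the two sides of $G$. Each edge $uv$ becomes a variable with three values $0,u,v$, and each vertex becomes a constraint. Let $\pi_u$ be the pattern that gives the value $u$ to every edge at $u$, and let $\Pi$ project onto these patterns. The table at $uv$ shows that $x_{\pi_u}+x_{\pi_v}\le1$ on $P(G)$.

Let each edge choose either endpoint with probability $1/2$. At a vertex $u$, let all incident edges choose $u$ with probability $1/2$, and let all choose their other endpoints otherwise. These tables are consistent. Mixing them with the uniform tables as before gives an $\epsilon3^{-D}$-positive point $\bar x$ with $\bar x_{\pi_u}\ge(1-\epsilon)/2$.

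Put $m=\eta n$. On the sets $T_\alpha(Q)$ with $|\dom\alpha|\le m$, the average of the coordinates $x_{\pi_u}$ is at least $(1-\epsilon)/2-O(\sqrt\eta)$. For small $\eta$ this is at least $1/2-\epsilon$. Apply Lemma~\ref{lem:branch} with the projection $\Pi$, and rescale $\epsilon$.
\end{proof}

\section{Upper bounds showing that the number of rounds is optimal}\label{sec:upper}

The argument is the sequential convexification of Balas~\cite{Bal}, applied to blocks of coordinates.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For a set $J$ of coordinates, let $P^J$ be the convex hull of the points of $P$ that are integral on $J$. These points form a union of faces, so the vertices of $P^J$ are the vertices of $P$ that are integral on $J$. Applying this operation to the blocks of a partition of the coordinates therefore gives the integer hull. By monotonicity, it suffices to show that one round gives a subset of $P^J$ for blocks of the appropriate size. We may assume $P\ne\emptyset$. Let $\ip cx\le d$ be a rational inequality valid for $P^J$.

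Suppose $2^{|J|}\le k$. Choosing $x_i\le0$ or $x_i\ge1$ for each $i\in J$ gives at most $k$ polyhedra covering $\Z^N$. The inequality holds on the intersection of $P$ with each of them. By Farkas' lemma, for each of them this remains true when $P$ is replaced by a single rational halfspace containing $P$. Every integer point in all these halfspaces satisfies $\ip cx\le d$. Hence $\cH_k(P)\subseteq P^J$.

Suppose $|J|\le k-1$. Project orthogonally onto a rational $k$-dimensional subspace containing $c$ and the unit vectors indexed by $J$. If $x\in P$ has the same image as an integer point, then $x$ is integral on $J$, and so $\ip cx\le d$. The projection preserves $\ip cx$. Hence $\cP_k(P)\subseteq P^J$.
\end{proof}

\section{Future directions}

Our results leave open the values of $k$ between the orders $n/\log n$ and $n$. The restriction enters only in Step 2 of Lemma~\ref{lem:protect}, where each inequality contributes $O(\log k)$ nodes to the graph $G^*$. We expect that a constant number per inequality is enough on average.

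\begin{conjecture}
In Theorem~\ref{thm:main}, the condition $k\log k\le\delta m$ can be replaced by $k\le\delta m$.
\end{conjecture}

We have allowed arbitrarily many cuts in a round, but limited the number of rounds. We have not proved a superpolynomial bound on the number of cuts in a proof of unrestricted depth. Such a bound cannot follow from rank alone: Tseitin formulas have linear rank and yet have CG refutations of quasipolynomial length~\cite{DT,FGI}. Those refutations exploit exact parity constraints, which have no evident counterpart here.

\begin{conjecture}
For small $\epsilon$, the graphs in Corollary~\ref{cor:stable} can be chosen so that every refutation of the displayed polytope by two-halfspace cuts uses $2^{\Omega(n)}$ cuts.
\end{conjecture}

\appendix

\section{Sampling on a small sparse graph}\label{app:sample}

We use Edmonds' description of the forest polytope~\cite{Edm}: a nonnegative vector on the edges is a convex combination of forests if and only if every nonempty node set $S$ spans weight at most $|S|-1$. We also use correlated sampling~\cite{KT}, in its form with exponential variables (see~\cite{AS}).

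\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put $L=\lceil8D/\epsilon\rceil$ and $\gamma=1/(4L)$. Sparsity forces every cycle to have length greater than $4L$. Hence every ball of radius $L$ induces a tree.

By Edmonds' theorem, there is a random spanning forest that contains each edge with probability $1/(1+\gamma)$. Root its trees. Choose a uniform residue modulo $L$, and delete the edge above each node whose depth has that residue. Send each node $u$ to the top node of its remaining piece, and let $p_u$ be the distribution of this image. Then $p_u$ is supported within distance $L-1$ of $u$. For adjacent $u,u'$, the total variation distance $d$ between $p_u$ and $p_{u'}$ is at most $\gamma+1/L\le2/L$.

We now resample these images locally. Attach independent exponential variables $\xi_w$ of mean one to the nodes. Let the {\it center} of $u$ minimize $\xi_w/p_u(w)$ over the support of $p_u$, breaking ties by a fixed order. For adjacent $u,u'$, put $p^-=\min(p_u,p_{u'})$ and $p^+=\max(p_u,p_{u'})$. Both centers equal $w$ if $\xi_w/p^-(w)<\xi_{w'}/p^+(w')$ for all $w'\ne w$. This has probability at least $p^-(w)/(1+d)$. So the centers agree with probability at least $(1-d)/(1+d)\ge1-4/L$.

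Call a constraint {\it broken} if its center differs from that of one of its variables. A constraint $e$ is broken with probability $b_e\le4D/L\le\epsilon/2$. After the broken constraints are deleted, all nodes of a component have the same center. The component and the broken constraints adjacent to it lie in a ball of radius $L$. Thus each component is a tree, and the variables of a broken constraint lie in distinct components.

Let $\hat z_e$ be the product of the tables of the variables of $e$, and put
$$z'_e=\frac{z_e-b_e\hat z_e}{1-b_e}.$$
This table has the same single-variable marginals as $z_e$, and its entries are at least $\epsilon/2$. Sample the components independently. Root each at its first variable, if it has one, and draw that variable from its table. Proceeding outward, draw the remaining variables of each constraint $e$ from $z'_e$, conditioned on the variable already drawn.

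Given the set of broken constraints, the distribution at $e$ is $\hat z_e$ if $e$ is broken and $z'_e$ otherwise. Averaging proves 1. Attach the randomness for each draw to the variable being drawn. The component of $v$, and its sample, are then determined by the randomness within distance $\rho=3L+2$ of $v$. This proves 2. Finally, draw the variables one at a time in the order just described. Given the broken constraints and all earlier draws, every value has probability at least $\epsilon/2$. This proves 3.
\end{proof}

\section{Sparse random lifts}\label{app:lift}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We may assume $\gamma<1$. Sample $Mn$ constraints independently, each with a uniform type and independent uniform copies of its variables. Here $M\ge2$ is a large integer constant.

Fix an assignment and a set of possible pairs (type, values). By Hoeffding's inequality, the empirical frequency of this set differs from its ideal probability by more than $\epsilon/4$ with probability at most $2\exp(-Mn\epsilon^2/8)$. There are $O(q^n)$ choices. So for large $M$, with probability $1-o(1)$, property 3 holds with accuracy $\epsilon/4$.

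A given constraint shares a variable with at most $Mv_0^2$ other constraints in expectation. Choose an integer $D\ge8Mv_0^2/\epsilon$. By two applications of Markov's inequality, with probability at least $1/2$, at most an $\epsilon/4$ fraction of the constraints contain a variable of degree greater than $D$. The expected number of cycles of length $2\ell$ is at most $n^\ell(Mn)^\ell(v_0/n)^{2\ell}=(Mv_0^2)^\ell$. So with probability $1-o(1)$ there are at most $\sqrt n$ cycles of length at most $4/\gamma$.

Next condition on the types, and consider a set of $t\le\eta n$ nodes. Its constraints make at most $v_0t$ independent choices of copies, each falling in the set with probability at most $v_0t/n$. For small $\eta$, the probability that some such set spans at least $(1+\gamma/2)t$ edges is at most
$$\sum_{1\le t\le\eta n}\binom{(M+1)n}{t}2^{v_0t}\Big(\frac{v_0t}n\Big)^{(1+\gamma/2)t}\le\sum_{1\le t\le\eta n}\Big(C\big(t/n\big)^{\gamma/2}\Big)^t=o(1),$$
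where $C$ depends only on $M$ and $v_0$.

For large $n$, fix a sample for which all these good events occur. Delete the constraints containing a variable of degree greater than $D$, and one constraint from each cycle of length at most $4/\gamma$. At most an $\epsilon/2$ fraction is deleted, so property 3 holds and between $n$ and $Dn$ constraints remain. A set of $t\le4/\gamma$ nodes now induces a forest. For $4/\gamma<t\le\eta n$, a set of $t$ nodes spans at most $(1+\gamma/2)t\le(1+\gamma)(t-1)$ edges. This proves property 2, and property 1 holds by construction.
\end{proof}

\end{document}
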